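# Convex Adversarial Training of One-hidden-layer Networks Needs Θ(nd) Activation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Gautam, Gai and Sojoudi gave a convex program for $\ell_\infty$ adversarial training of one-hidden-layer ReLU networks, with one block of variables per activation pattern. They proposed keeping only a small sample of the patterns, by analogy with standard training. We show that no small set of patterns works in general, however it is chosen. For $n$ points in $\mathbb R^d$ with $d\le 2^{cn}$, the worst-case number of patterns needed is $\Theta(nd)$, whereas standard training needs at most $n+1$. Order $nd/\log d$ patterns remain necessary if the objective and the robustness radius may both be worse by any fixed factor. For bounded data in unrestricted dimension, a factor-$K$ approximation at half the radius needs $\exp(\Omega(n/K^2))$ patterns, which is tight up to a factor $\log K$ in the exponent. On all of our examples, an ordinary network with $n$ neurons meets the guarantee that we prove for the full convex program.

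## 1 Introduction

Neural networks are increasingly used where a small change of the input must not change the prediction. Adversarial training [11] enforces this by minimizing the worst loss over a box around each training point. The resulting minimax problem is non-convex, and gradient methods give no general guarantee of solving it.

Convex formulations offer such guarantees for one hidden layer, but they have one block of variables for each ReLU activation pattern. They are practical only if almost all patterns can be discarded. In standard training a small exact set of patterns always exists, and the difficulty lies in finding it. We ask whether a small set exists at all in adversarial training.

### 1.1 Related work and overview

Pilanci and Ergen [14] convexified standard training with weight decay. Their program has a solution using at most $n+1$ patterns. Kim and Pilanci [6] bounded the optimality gap of randomly sampled patterns on Gaussian data.

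Bai et al. [1] introduced the robust program studied here. For standard training, they showed that after sampling a number of patterns linear in $n$ and independent of the dimension, one more pattern is unlikely to help. They then applied sampling to the robust program by analogy [1, Sections 4 and 5.1]. The approach was developed in [2], and Kuelbs, Lall and Pilanci [7] used it on larger datasets. We know of no earlier lower bound on the number of patterns this program needs.

The robust program requires every neuron to keep one sign on each box. This property is called ReLU stability, and it is also encouraged to speed up verification [18]. Earlier limits on robust networks concern other quantities: Lipschitz constants on random data [4], network size for general separated sets [9], and what interval arithmetic can certify [12]. Our datasets have only $n$ points and are fitted robustly by ordinary networks of width $n$. The lower bounds therefore measure the cost of the convex formulation itself.

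Section 3 proves the $\Theta(nd)$ bound. Section 4 shows that it nearly survives a relaxation of both the objective and the radius. Section 5 treats guarantees independent of the dimension. These results leave the sampling theorem of [1] for standard training intact. They rule out a dimension-free, linear-size approximation of the robust program.

Several tools are borrowed. The bound $nd$ is the usual Carathéodory argument; see [15] for related width bounds with vector outputs. Writing a vector as a difference of two vectors in an activation cone comes from [13]. Our first construction uses the idea of encoding a disjunction with logarithmically many binary choices [16]. Proposition 7 combines tensor powers, as in Barvinok [3], with the pseudodeterminant argument of Woodruff and Yasuda [17].

## 2 Background

### 2.1 Notations

The data are $x_1,\dots,x_n\in\mathbb R^d$, which form the rows of $X$, with labels $y_k\in\{\pm1\}$. Points may repeat. We write $x(j)$ for a coordinate, $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $\mathbf 1_S$ for the indicator of $S$. Logarithms are natural unless marked otherwise. The letters $c,C$ in theorem statements denote positive absolute constants.

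A network of width $m$ and its cost are
$$f(x)=\sum_{j=1}^m\alpha_j(u_j^\top x+b_j)_+,\qquad \|f\|=\sum_{j=1}^m|\alpha_j|\,\|u_j\|_2 .$$
After rescaling each neuron, the cost equals the weight decay penalty $\frac12\sum_j(\|u_j\|_2^2+\alpha_j^2)$. The networks in [1] are *bias-free*, meaning that all $b_j=0$. Our lower bounds also allow unpenalized biases.

### 2.2 Convex neural-network training

A *pattern* is a diagonal $n\times n$ matrix with entries in $\{0,1\}$. The following result is our point of comparison.

**Theorem 1** ([14]). *Let $D_i$ range over the patterns $\operatorname{diag}([Xu\ge0])$, let $\ell$ be the hinge loss, and let $\beta>0$. The program*
$$\min_{v_i,w_i}\ \ell\Big(\sum_iD_iX(v_i-w_i),y\Big)+\beta\sum_i(\|v_i\|_2+\|w_i\|_2)\quad\text{s.t. }(2D_i-I)Xv_i\ge0,\ (2D_i-I)Xw_i\ge0$$
*has a solution with at most $n+1$ nonzero vectors. Its value is the optimum of standard bias-free training at every width $m\ge n+1$.*

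### 2.3 Adversarial training

The *box* of $x_k$ is $\{x:\|x-x_k\|_\infty\le\epsilon\}$, where $\epsilon>0$. The robust hinge loss is
$$L_\epsilon(f)=\frac1n\sum_{k=1}^n\ \max_{\|x-x_k\|_\infty\le\epsilon}(1-y_kf(x))_+ .$$
The *robust error* is the fraction of indices $k$ for which $y_kf\le0$ somewhere in the box of $x_k$.

For a set of patterns $\mathcal D=\{D_1,\dots,D_P\}$, put $g_k=\sum_i(D_i)_{kk}(v_i-w_i)$. The program of [1, Theorem 4 and Algorithm 2] is
$$\begin{aligned}p_\epsilon(\mathcal D)=\min_{v_i,w_i}\ &\frac1n\sum_{k=1}^n\big(1-y_kg_k^\top x_k+\epsilon\|g_k\|_1\big)_++\beta\sum_{i=1}^P(\|v_i\|_2+\|w_i\|_2)\\ \text{s.t. }&(2D_i-I)Xv_i\ge\epsilon\|v_i\|_1,\qquad(2D_i-I)Xw_i\ge\epsilon\|w_i\|_1 .\end{aligned}\tag{1}$$
The *full program* uses all patterns and has value $p^\star_\epsilon$. Only patterns of the form $\operatorname{diag}([Xu\ge0])$ admit a nonzero feasible vector, so this agrees with the full program of [1].

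A neuron is *$\epsilon$-stable* if $|u^\top x_k+b|\ge\epsilon\|u\|_1$ for all $k$. A network is $\epsilon$-stable if all its neurons are. The *sign* of a neuron at $x$ is the sign of $u^\top x+b$.

**Lemma 2.**

1. *A feasible point of (1) gives a bias-free $\epsilon$-stable network $f$ of width at most $2P$, and its objective equals $L_\epsilon(f)+\beta\|f\|$.*
2. *Every bias-free $\epsilon$-stable network satisfies $p_\epsilon^\star\le L_\epsilon(f)+\beta\|f\|$.*
3. *An $\epsilon$-stable neuron has the same sign at any two data points at $\ell_\infty$ distance less than $2\epsilon$.*

For the first part, $f(x)=\sum_i[(v_i^\top x)_+-(w_i^\top x)_+]$ equals $g_k^\top x$ on the box of $x_k$. For the second, add the vectors $|\alpha_j|u_j$ that share a pattern and an output sign, and use the triangle inequality. The third part is Hölder's inequality.

## 3 The Number of Patterns at the Exact Radius

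The robust loss depends on the $nd$ entries of $g_1,\dots,g_n$. This gives an upper bound, proved in Section A.1.

**Proposition 3.** *For every dataset and all $\epsilon,\beta>0$, some $\mathcal D$ with $|\mathcal D|\le nd$ has $p_\epsilon(\mathcal D)=p_\epsilon^\star$. At any radius $\epsilon'\in(0,\epsilon)$, the vectors $g_k$ of a solution can be reproduced with $n$ patterns, possibly at a higher cost.*

Our first main result shows that order $nd$ is necessary even for classifying the training set.

**Theorem 4.** *Let $d\ge6$ and $n\ge10^4\log_2d$. There is a dataset of $n$ points in $\mathbb R^d$ with the following properties at radius $\epsilon=1$.*

- *(a) For all sufficiently small $\beta$, every solution of the full program has robust error zero.*
- *(b) Every $1$-stable network of width at most $10^{-6}nd$ has robust error at least $1/10$.*
- *(c) Some network of width at most $n$, with biases and unstable neurons, has robust hinge loss zero.*

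The proof is in Section A.2. About $2\log_2d$ selector points force each useful neuron to use a single link of a path through the coordinates. Each remaining group of labels then requires a change of gradient that can be assembled only from all links of the path.

By Lemma 2, part (b) applies to every $\mathcal D$ of size at most $nd/(2\cdot10^6)$, even one chosen with knowledge of the optimum. The worst-case number of patterns is thus $\Theta(nd)$ throughout the stated range. Taking $d$ exponential in $n$ shows that the trivial bound $2^n$ can be improved only by a constant factor in the exponent.

## 4 Approximation at a Smaller Radius

By Proposition 3, the obstruction to accuracy disappears once the radius is reduced, provided the weights may grow. The next theorem shows that this growth cannot be kept within any constant factor.

**Theorem 5.** *For all integers $K\ge2$, $d\ge K^C$ and $n\ge K^C\log d$, there are a dataset of $n$ points in $\mathbb R^d$ and parameters $\epsilon,\beta>0$ such that:*

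- *(a) $p_\epsilon^\star<\dfrac1{8K}$.*
- *(b) $p_{\epsilon/K}(\mathcal D)\ge\dfrac18$ whenever $|\mathcal D|\le\dfrac{nd}{K^C\log d}$.*
- *(c) Some bias-free network of width at most $n$ has $L_\epsilon(f)+\beta\|f\|<\dfrac1{8K}$.*

The proof is in Section A.3. Each informative coordinate in the construction averages several signals, and different neurons read different signals. The adversary can erase one signal per coordinate. A wide network reads all signals and tolerates this attack. The signals read by a narrow network rarely share a coordinate, so the same attack removes almost all of them.

## 5 Dimension-free Guarantees

We now restrict the data to $[-1,1]^d$ and fix $\epsilon=1/64$. Let $P(n,K)$ be the least $P$ with the following property: for every $d$, every such dataset of size $n$ and every $\beta>0$, some $\mathcal D$ with $|\mathcal D|\le P$ satisfies
$$p_{\epsilon/2}(\mathcal D)\le K\,p_\epsilon^\star .$$

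**Theorem 6.** *For all integers $K$ with $C\le K\le c\sqrt{n/\log n}$,*
$$\frac{cn}{K^2}\ \le\ \log P(n,K)\ \le\ \frac{Cn\log K}{K^2}.$$

The proof is in Section A.4. The upper bound follows from the next proposition, proved in Section A.5.

**Proposition 7.** *Let the data lie in $[-1,1]^d$ and let $0<\epsilon\le1$. Suppose that the positive integers $T,q$ satisfy*
$$T^{2q}>\binom{n+q}{q}\big(1+q\log_2(nT^2)\big).\tag{2}$$
*Then some $\mathcal D$ with $|\mathcal D|\le T^{2q}$ has $p_{\epsilon/2}(\mathcal D)\le(7T/\epsilon)\,p_\epsilon^\star$.*

With $q=1$ and $\epsilon=1/64$, a budget of $O(n\log n)$ patterns gives ratio $O(\sqrt{n\log n})$. By Theorem 6, every fixed polynomial budget leaves a worst-case ratio of $\Omega(\sqrt{n/\log n})$.

## 6 Conclusion

We answered two questions about reducing the convex adversarial training program.

First, exactness requires $\Theta(nd)$ patterns in the worst case, for dimensions up to exponential in $n$. No sampling rule or adaptive selection method can avoid this.

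Second, constant-factor losses in the objective and the radius save at most a factor of order $\log d$. With polynomially many patterns and unrestricted dimension, the best ratio on bounded data is $\sqrt n$ up to a factor $\sqrt{\log n}$.

These are worst-case results for the hinge loss, and we have not optimized the constants. We do not know whether the factor $\log d$ in Theorem 5 or the factor $\log K$ in Theorem 6 can be removed.

## A Appendix

### A.1 Proof of Proposition 3

The full program has a solution because its objective is coercive. List the nonzero vectors of a solution as $z_1,\dots,z_m$. Let $\sigma_j=1$ if $z_j$ is one of the $v_i$, and $\sigma_j=-1$ otherwise. Let $\pi_j\in\{0,1\}^n$ be the diagonal of its pattern. Then
$$g_k=\sum_j\sigma_j\pi_j(k)z_j .\tag{3}$$

Minimize $\sum_j\lambda_j\|z_j\|_2$ over $\lambda\ge0$, subject to the $nd$ equations $\sum_j\lambda_j\sigma_j\pi_j(k)z_j=g_k$. The point $\lambda=\mathbf 1$ is feasible, and a basic optimal solution has at most $nd$ nonzero entries. Replacing $z_j$ by $\lambda_jz_j$ proves the first claim.

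For the second claim, choose among the $\pi_j$ a basis of their span. Then $g_k=\sum_l\pi_l(k)\zeta_l$ for some vectors $\zeta_l$, with $l$ ranging over the basis. Each $z_l$ satisfies its constraints strictly at radius $\epsilon'$. Hence $v_l=Rz_l+\zeta_l$ and $w_l=Rz_l$ are feasible for large $R$. ∎

### A.2 Proof of Theorem 4

**The data.** Let $H$ and $G$ be the largest even integers not exceeding $d-4$ and $n/4000$, respectively. Then $H\ge\max\{2,d/4\}$ and $G\ge\max\{6,n/8000\}$.

We use $H+3$ *main* coordinates, named $0,1,\dots,H,A,B$. The remaining one or two coordinates equal $2$ at every data point. Vectors below are written in the main coordinates. Let $E$ and $O$ be the even and odd elements of $\{0,\dots,H\}$. There are three kinds of points.

*Core points.* For $t\in[G]$ and $\sigma=\pm1$, take
$$z_{t,\sigma}=2\sigma(e_0-e_H)+10(t-G-1)e_A+10t\,e_B,\qquad\text{with label }\sigma(-1)^t.$$

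*Wall points.* Take $W\cup(-W)$, where
$$W=\Big\{\mathbf 1+\theta(10G\,\mathbf 1\pm z_{t,\sigma}):\ t\in\{1,G\},\ \sigma=\pm1,\ \theta\in\{0,\tfrac1{20G},\tfrac2{20G},\dots,1\}\Big\}.$$

*Selector points.* Define $\xi(j)=(-1)^jj/H$ for $0\le j\le H$, and $\xi(A)=\xi(B)=0$. Take the five points $a-(1+\rho)\mathbf 1$ with
$$(a,\rho)\in\Big\{(\mathbf 1_E,\tfrac13),\ (\mathbf 1_O,\tfrac13),\ (\mathbf 1_{\{A,B\}},\tfrac13),\ (\xi,\tfrac1{3H}),\ (-\xi,\tfrac1{3H})\Big\}.$$
For each of $\lceil\log_2d\rceil$ binary digits, also take the two points $6\,\mathbf 1_S-\mathbf 1$, where $S$ consists of the elements of $E$, or of $O$, in which that digit is $1$.

Wall and selector points are called *auxiliary* and have label $+1$. Their number is at most $320G+21+2\lceil\log_2d\rceil\le n/10$. Repeat each core point $\lfloor0.45n/G\rfloor\ge0.4n/G$ times. Fill up to $n$ points with copies of a wall point.

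**The stable neurons.** For $0\le j<H$ and $\lambda\in[0,1]$, define the *link vector*
$$v_{j,\lambda}=e_j+e_{j+1}+\lambda e_A+(1-\lambda)e_B .$$

We first claim that a probability vector $u$ satisfies $|u^\top x|\ge1$ at all selector points if and only if $3u$ is a link vector.

At $a-(1+\rho)\mathbf 1$, the value $u^\top a-1-\rho$ is negative, so the condition reads $u^\top a\le\rho$. The first three selectors therefore force mass $1/3$ on each of $E$, $O$ and $\{A,B\}$.

At $6\,\mathbf 1_S-\mathbf 1$, the condition then reads $u^\top\mathbf 1_S\in\{0,1/3\}$. Over all digits, this says that $u$ has one nonzero even coordinate $j'$ and one nonzero odd coordinate $j''$. Finally, the selectors built from $\pm\xi$ say that $|j'-j''|\le1$. This proves the claim.

Now consider any $1$-stable neuron $(u,b)$ on the main coordinates. We show that
$$\text{it has one sign on all core points, or } b=0\text{ and }u\text{ is a multiple of a link vector.}\tag{4}$$

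Since $\|z_{t,\sigma}\|_\infty\le10G$, every point of $W$ is joined to $\mathbf 1$ by steps of length at most $1$ within $W$. By Lemma 2, the neuron has one sign on $W$ and one sign on $-W$.

The identity
$$z=\tfrac12\big[(10G+1)\mathbf 1+z\big]-\tfrac12\big[(10G+1)\mathbf 1-z\big]$$
places $z_{1,\sigma}$ and $z_{G,\sigma}$, and hence every core point, in the convex hull of $W\cup(-W)$. So if the two signs agree, the first alternative of (4) holds.

Otherwise, after negating $(u,b)$ if necessary, we have $u^\top\mathbf 1+b\ge\|u\|_1$ and $-u^\top\mathbf 1+b\le-\|u\|_1$. These force $u\ge0$ and $b=0$. The claim, applied to $u/\|u\|_1$, gives the second alternative.

**Part (a).** Put $\lambda_h=(h+\frac12)/(G+1)$ for $0\le h\le G$. Then
$$\big|v_{j,\lambda_h}^\top z_{t,\sigma}-10(t-h-\tfrac12)\big|\le2,\qquad\|v_{j,\lambda_h}\|_1=3 .$$
So this neuron is stable at every core point, and it is active there exactly when $t>h$.

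It is stable at the selectors by the claim. It is stable at the walls because every point of $W$ has all coordinates at least $1$. Its sign at an auxiliary point does not depend on $h$, since selectors have $x(A)=x(B)$. Define
$$F_h(x)=\sum_{j=0}^{H-1}(-1)^j(v_{j,\lambda_h}^\top x)_+,\qquad f_0=\sum_{t=1}^G(-1)^t(F_{t-1}-F_t).$$

Since $H$ is even, on the box of $z_{t,\sigma}$ the function $F_h$ equals $x(0)-x(H)$ if $t>h$, and $0$ otherwise. Thus $yf_0=\sigma(x(0)-x(H))\ge2$ on that box. On an auxiliary box, $F_{t-1}-F_t$ is the same linear function for every $t$. Since $G$ is even, $f_0=0$ there.

Let $x(*)$ be a constant coordinate, which lies in $[1,3]$ on every box. Then $f=2f_0+(x(*))_+$ is bias-free and stable, and $L_1(f)=0$. If $\beta\|f\|<1/n$, then $p_1^\star<1/n$. A single robust error costs at least $1/n$, which proves (a).

**Part (b).** Leave the constant coordinates unperturbed and absorb them into the biases. This preserves stability.

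The values of a link vector at $z_{t,1}$ and $z_{t,-1}$ differ by at most $4$, while opposite stable signs need a difference of $6$. By (4), every neuron therefore has the same sign at these two points. So $f$ agrees on both boxes with one affine function, whose gradient we call $\gamma_t$.

If both points are robustly classified, adding the two conditions gives
$$2(-1)^t\big(\gamma_t(0)-\gamma_t(H)\big)>\|\gamma_t\|_1 .$$
If this holds at both $t$ and $t+1$, then $\gamma=(-1)^t(\gamma_t-\gamma_{t+1})$ satisfies
$$2\big(\gamma(0)-\gamma(H)\big)>\|\gamma\|_1.\tag{5}$$

The vector $\gamma$ is a linear combination of the link vectors of the neurons that change sign between $t$ and $t+1$. Suppose that some link index $j$ is absent among them. Then
$$\sum_{l=0}^{j}(-1)^l\gamma(l)=0=\sum_{l=j+1}^{H}(-1)^l\gamma(l).$$
This gives $\|\gamma\|_1\ge2|\gamma(0)|+2|\gamma(H)|$, contradicting (5). Hence at least $H$ neurons change sign between $t$ and $t+1$.

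Each neuron changes sign at most once, since its argument is affine in $t$. Suppose the width is at most $GH/4$. Then at least $G/4$ of the disjoint pairs $(1,2),\dots,(G-1,G)$ contain a robust error. The robust error is thus at least $(G/4)(0.4/G)=1/10$. Finally, $GH/4\ge10^{-6}nd$.

**Part (c).** Put $\ell_h=\lambda_hx(A)+(1-\lambda_h)x(B)$ and $q=(x(0)-x(H))/2$. On core boxes, $|\ell_h|\ge4$ and $|q|\le3$. Replacing $F_h$ by $(\ell_h+q)_+-(\ell_h)_+$ in $f_0$ therefore gives margin at least $1$ on all core boxes.

The function
$$(x(1)-1)_++(-x(1)-1)_++(8G-x(B)+x(A))_+$$
vanishes on core boxes. Its last term is positive on selector boxes and on wall boxes with $\theta\le1/2$, where $x(B)-x(A)\le5G+7$. On the other wall boxes, $|x(1)|\ge5G$, so it is positive there too. Adding a large multiple of it gives loss zero with $2G+5\le n$ neurons. ∎

### A.3 Proof of Theorem 5

The lower bounds in Theorems 5 and 6 come from one construction, proved in Section A.6.

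**Lemma 8.** *For integers $S,K\ge2$, set*
$$N=64S^2,\qquad\kappa=1000NK,\qquad r=\kappa^2,\qquad\epsilon=\frac1{32S}.$$
*Suppose that the positive integers $n_0,M,G,n,d$ satisfy*
$$n_0\ge72N^2r\log(2M),\qquad M\ge64n_0^2,\qquad 8Nn_0G\le n\le16Nn_0G,\qquad d\ge4rM .$$
*Put $\beta=1/G$. There is a dataset of $n$ points in $[-(2G-1),2G-1]^d$ such that:*

- *(a) $p_\epsilon^\star<1/(8K)$.*
- *(b) Every $(\epsilon/S)$-stable network of width at most $GM/(\kappa^5N^6)$ has $L_{\epsilon/S}(f)+\beta\|f\|\ge1/8$.*
- *(c) Some bias-free network of width at most $n$ has $L_\epsilon(f)+\beta\|f\|<1/(8K)$.*

Apply the lemma with
$$S=K,\qquad M=\lfloor d/(4r)\rfloor,\qquad n_0=\lceil72N^2r\log(2M)\rceil,\qquad G=\lfloor n/(8Nn_0)\rfloor .$$
Both $N$ and $\kappa$ are at most a fixed power of $K$. For large $C$, the assumption $d\ge K^C$ therefore gives $M\ge64n_0^2$. The assumption $n\ge K^C\log d$ gives $G\ge1$, and hence $n\le16Nn_0G$.

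For large $C$ we also have $GM/(2\kappa^5N^6)\ge nd/(K^C\log d)$. Lemma 2 turns the width bound into the stated bound on $|\mathcal D|$. ∎

### A.4 Proof of Theorem 6

When $c$ is small, the range of $K$ is nonempty only for large $n$.

For the lower bound, apply Lemma 8 with
$$S=2,\quad G=1,\quad n_0=\lfloor n/2048\rfloor,\quad M=\big\lfloor\tfrac12e^{n_0/(72N^2r)}\big\rfloor,\quad d=4rM .$$
Then $\epsilon=1/64$ and the data lie in $[-1,1]^d$. For an absolute $c_1>0$,
$$\log M\ge c_1n/K^2\ge(c_1/c^2)\log n .$$
For small $c$, this gives $M\ge64n_0^2$ and $2\kappa^5N^6\le\sqrt M$. Every $\mathcal D$ of size at most $\sqrt M$ then has $p_{\epsilon/2}(\mathcal D)\ge1/8>Kp_\epsilon^\star$.

For the upper bound, take $T=\lfloor K/448\rfloor\ge4$ and $q=\lceil4en/T^2\rceil$. Then
$$\binom{n+q}q\le(e+T^2/4)^q\le(T^2/2)^q .$$
Since $T^2\le n/\log n$, we have $q\ge4e\log n$. Hence $1+q\log_2(nT^2)\le1+q^2<2^q$, and (2) holds. Proposition 7 gives ratio $448T\le K$ with $\log|\mathcal D|\le2q\log T=O(n\log K/K^2)$. ∎

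### A.5 Proof of Proposition 7

Use the notation of (3), ordered so that $\rho_j=\|z_j\|_2/\|z_j\|_1$ is nondecreasing. Process the indices in this order. Discard $j$ if
$$\pi_j=\sum_{l<j,\ l\text{ kept}}c_{jl}\pi_l\quad\text{for some coefficients with }\sum_l|c_{jl}|\le T .$$
Otherwise keep $j$ and set $c_{jj}=1$. All other coefficients are zero.

**The cost.** For each kept $l$, define
$$\zeta_l=\sum_j\sigma_jc_{jl}z_j,\qquad w_l=\frac{3\|\zeta_l\|_1}{\epsilon\|z_l\|_1}z_l,\qquad v_l=w_l+\zeta_l .$$
The vector $w_l$ is feasible for pattern $\pi_l$. Since the data lie in $[-1,1]^d$, every entry of $(2\operatorname{diag}(\pi_l)-I)Xv_l$ is at least
$$3\|\zeta_l\|_1-\|\zeta_l\|_1\ge\tfrac\epsilon2\|v_l\|_1 .$$
So the new point is feasible at radius $\epsilon/2$. It has the same vectors $g_k$, so its loss is no larger. Since $c_{jl}\ne0$ implies $\rho_l\le\rho_j$, its cost is at most
$$\sum_l\Big(\|\zeta_l\|_2+\frac{6\rho_l}\epsilon\|\zeta_l\|_1\Big)\le\frac7\epsilon\sum_{j,l}|c_{jl}|\,\|z_j\|_2\le\frac{7T}\epsilon\sum_j\|z_j\|_2 .$$

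**The number of kept indices.** Suppose that at least $Q=T^{2q}$ indices are kept, and renumber the first $Q$ as $1,\dots,Q$. By separation, for each $j$ there is a $\theta_j$ with $\theta_j^\top\pi_j=1$ and $|\theta_j^\top\pi_l|\le1/T$ for all $l<j$. Put
$$\phi_j=\pi_j^{\otimes q},\qquad\Theta_j=\theta_j^{\otimes q},\qquad A_j=\sum_{l\le j}\phi_l\phi_l^\top .$$
Then $\Theta_j^\top\phi_j=1$ and $\Theta_j^\top A_{j-1}\Theta_j\le1$. The rank $\nu$ of $A_Q$ is at most $\binom{n+q}q$, because the $\phi_j$ are symmetric tensors.

We track the product of the nonzero eigenvalues of $A_j$. If $\phi_j$ lies in the range of $A_{j-1}$, this product is multiplied by $1+\phi_j^\top A_{j-1}^+\phi_j$. By Cauchy–Schwarz, that factor is at least $2$.

Otherwise, it is multiplied by the squared distance from $\phi_j$ to that range. There are $\nu$ factors of this kind. Their product is the Gram determinant of independent integer vectors, so it is at least $1$.

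Every eigenvalue of $A_Q$ is at most $Qn^q$. Therefore $2^{Q-\nu}\le(Qn^q)^\nu$, which contradicts (2). ∎

### A.6 Proof of Lemma 8

Note that $N\ge256$, $\epsilon=1/(4\sqrt N)$ and $\epsilon/S=2/N$. Put $J=rM$. Define a smoothed ReLU by
$$\psi(t)=(t)_+\ \text{ for }|t|\ge1/N,\qquad\psi(t)=\tfrac N4(t+1/N)^2\ \text{ otherwise}.$$
It is $1$-Lipschitz, and its derivative is $(N/2)$-Lipschitz. We use the following lemma, proved in Section A.7.

**Lemma 9.** *There are $N$-element sets $\Gamma_1,\dots,\Gamma_J\subseteq[M]$ and vectors $s^1,\dots,s^{n_0}\in\{\pm1\}^M$ with the following properties. Here $a^k\in\mathbb R^J$ is defined by $a^k(j)=\frac1N\sum_{i\in\Gamma_j}s^k(i)$.*

- *(i) For every $I\subseteq[M]$ with $|I|\le M/(4r^2N^4)$, one can delete at most one element from each $\Gamma_j$ so that every $i\in I$ lies in at most $2N$ of the resulting sets $\Gamma'_j$.*
- *(ii) $\|a^k\|_2^2\ge J/(4N)$ for all $k$, and $|\langle s^k,s^l\rangle|\le M/4$ for all $k\ne l$.*
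- *(iii) For all $|b|\le1$ and $\|v\|_1\le1$, with $s$ uniform on $\{\pm1\}^M$,*
$$\Big|\frac1{n_0}\sum_k\psi(b+v^\top s^k)-\mathbb E\,\psi(b+v^\top s)\Big|\le\frac4{N\kappa}.$$

**The data.** There are four blocks of coordinates:

- a *gate* block, with $r$ copies of each of $M$ gates;
- a *signal* block of $J$ coordinates;
- a *position* block of $r$ coordinates, all equal to an integer $t$ called the position;
- a *constant* block of at least $J$ coordinates, all equal to $2G-1$.

For $k\in[n_0]$ and $\eta,y\in\{\pm1\}$, the *base point* $(k,\eta,y)$ has gates $\eta s^k$ and signals $\eta ya^k$.

At each even position $t\in\{0,\dots,2G-2\}$, place a *core*. It consists of $N$ copies of every base point, labeled by $y$. At each odd position $t\in\{1,\dots,2G-1\}$, place a *wall*. It consists of every base point multiplied by each of $1/N,2/N,\dots,1$, all labeled $+1$. This gives $8Nn_0G$ points. Fill up to $n$ with copies of a wall point.

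We identify linear forms with their coefficient vectors. Let $A_i(x)$ be the mean of the copies of gate $i$. Let $U(x)$ be the mean of the constant block divided by $2G-1$. Let $\Lambda_\theta(x)$ be the mean of the position block minus $\theta U(x)$, so that $\Lambda_\theta=t-\theta$ at position $t$.

For $0\le\theta\le2G-1$, we have $\|\Lambda_\theta\|_1\le2$ and $\|\Lambda_\theta\|_2\le\sqrt2/\kappa$. For $0\le\theta\le2(2G-1)$, the bounds are $3$ and $3/\kappa$. It follows that
$$h=8\sum_{t\text{ even}}\big[(\Lambda_{t+1/4})_+-(\Lambda_{t+1/2})_+-(\Lambda_{t+3/2})_++(\Lambda_{t+7/4})_+\big]$$
is $\epsilon$-stable and has cost at most $96G/\kappa$. It vanishes on core boxes and equals $2U\ge1$ on wall boxes.

**Part (a).** Write $x_{\rm sig}$ for the signal block. Put
$$Q_i(x)=\frac1N\sum_{j:\,i\in\Gamma_j}x_{\rm sig}(j),\qquad\mu_i=\|Q_i\|_1,$$
so that $\sum_i\mu_i=J$. For even $t$ and $\sigma,\tau=\pm1$, define
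$$V_{t,i,\sigma,\tau}=\mu_i(4\Lambda_t+2\sigma A_i)+\tau Q_i,\qquad f=h+\frac{4N}J\sum_{t,i,\sigma,\tau}\sigma\tau\,(V_{t,i,\sigma,\tau})_+ .$$
Terms with $\mu_i=0$ are omitted.

Each form $V$ has $\ell_1$ norm at most $11\mu_i$ and absolute value at least $\mu_i$ at every data point. Its sign is that of $\sigma A_i$ on core $t$, and that of $\Lambda_t$ elsewhere. Hence $f$ is $\epsilon$-stable.

The sum over $\sigma,\tau$ equals $2\operatorname{sgn}(A_i)Q_i$ on the boxes of core $t$, and it vanishes on all other boxes. So $f\ge1$ on wall boxes. On the box of a core point $(k,\eta,y)$, we get $f=(8N/J)\,\eta\langle a^k,x_{\rm sig}\rangle$. By (ii), $\epsilon\sqrt J\le\|a^k\|_2/2$, and therefore
$$yf\ge\frac{8N}J\big(\|a^k\|_2^2-\epsilon\sqrt J\,\|a^k\|_2\big)\ge\frac{4N}J\|a^k\|_2^2\ge1 .$$
Thus $L_\epsilon(f)=0$.

For the cost, $\|V_{t,i,\sigma,\tau}\|_2\le6\mu_i/\kappa+\sqrt{\mu_i/N}$. The sum over $i$ is at most $6J/\kappa+\sqrt{MJ/N}\le7J/\kappa$. Hence $\|f\|\le(112N+96)G/\kappa$, and Lemma 2 gives $p_\epsilon^\star\le113N/\kappa<1/(8K)$.

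**Part (b).** Let $f$ be $(2/N)$-stable with the stated width. In this part, boxes have radius $2/N$. Rescale every nonconstant neuron so that $\|u\|_1=1$. A neuron *cuts* a core if it takes both signs on it.

*Step 1: a neuron cuts at most one core.* Each wall is connected by steps of length at most $2/N$. By Lemma 2, every neuron has one sign on it.

Let $t$ be the first core that a neuron cuts. Suppose that the neuron is positive on wall $t+1$; the other case is symmetric. Let $\gamma$ be the sum of its position weights. Some base point has value at most $-2/N$ at position $t$ and at least $2/N$ at position $t+1$. So $\gamma\ge4/N$.

Wall $t+1$ contains every base point, so the neuron is positive on all later cores. Since $|\gamma|\le\kappa\|u\|_2$, every cutting neuron also satisfies
$$\|u\|_2\ge\frac4{N\kappa}.\tag{6}$$

*Step 2: the attack.* Call a core *light* if at most $2M/(\kappa^5N^6)$ neurons cut it. By Step 1, at least $G/2$ cores are light. Fix one.

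For a neuron, let $\bar u(i)$ be the sum of its weights on the copies of gate $i$. Let $I$ be the set of gates for which $|\bar u(i)|>8/(N^2\kappa)$ for some neuron cutting this core. Then
$$|I|\le\frac{2M}{\kappa^5N^6}\cdot\frac{N^2\kappa}8=\frac M{4r^2N^4}.$$
Take the sets $\Gamma_j'$ from (i). At the core point $(k,\eta,y)$, replace signal $j$ by
$$\frac{\eta y}N\sum_{i\in\Gamma'_j}s^k(i).$$
This moves each coordinate by at most $1/N$.

For a function $F$, let $\langle F\rangle$ be the average of $yF$ over the attacked core. Averaging over $\eta$ and $y$ shows that $\langle F\rangle=0$ for affine $F$. Thus neurons that do not cut this core contribute nothing to $\langle f\rangle$.

*Step 3: one cutting neuron.* Let $z$ be its signal weights, and set
$$w(i)=\frac1N\sum_{j:\,i\in\Gamma'_j}z(j).$$
Then $\|\bar u\|_1+\|w\|_1\le1$. Its argument at an attacked point is
$$b'+\eta(\bar u+yw)^\top s^k,$$
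where $b'$ collects the bias and the contributions of the last two blocks. We have $|b'|\le1$ because the neuron cuts the core.

By stability, this argument has absolute value at least $1/N$. We may therefore replace the ReLU by $\psi$. Put $\Psi(v)=\mathbb E\,\psi(b'+v^\top s)$, which is even in $v$. Property (iii) gives
$$\big|\big\langle(u^\top x+b)_+\big\rangle\big|\le\tfrac12\big|\Psi(\bar u+w)-\Psi(\bar u-w)\big|+\frac4{N\kappa}.\tag{7}$$

Write $w=w_I+w'$, with the two parts supported on $I$ and on its complement. By (i) and Cauchy–Schwarz,
$$\|w_I\|_2^2\le\frac{2N}{N^2}\sum_{i\in I}\ \sum_{j:\,i\in\Gamma_j'}z(j)^2\le2\|u\|_2^2 .$$
Replacing $w$ by $w'$ changes the first term on the right of (7) by at most $\mathbb E|w_I^\top s|\le\sqrt2\|u\|_2$.

We compare $\bar u+w'$ with $\bar u-w'$ one coordinate at a time, as in Lindeberg's method [10]. With the other coordinates fixed, $\Psi$ has the form
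$$F(t)=\tfrac12\,\mathbb E\big[\psi(Z+t)+\psi(Z-t)\big]$$
for a random variable $Z$. This function is even and satisfies $|F'(t)|\le N|t|/2$. Hence $|F(t)-F(t')|\le\frac N4|t^2-t'^2|$. Summing over the coordinates,
$$\tfrac12\big|\Psi(\bar u+w')-\Psi(\bar u-w')\big|\le\frac N2\sum_{i\notin I}|\bar u(i)w(i)|\le\frac4{N\kappa}.$$
Together with (6) and (7), this gives
$$\big|\big\langle(u^\top x+b)_+\big\rangle\big|\le(2+\sqrt2)\|u\|_2\le4\|u\|_2 .$$

*Step 4: summation.* Let $R_t$ be the total cost of the neurons cutting core $t$. By Step 1, $\sum_tR_t\le\|f\|$. On a light core, the average robust hinge loss is at least $(1-4R_t)_+$. Each core contains at least a fraction $1/(4G)$ of the data. Therefore
$$L_{2/N}(f)\ge\frac1{4G}\sum_{t\text{ light}}(1-4R_t)\ge\frac18-\frac{\|f\|}G ,$$
which is (b).

**Part (c).** Boxes again have radius $\epsilon$. Define
$$\bar A_k=\frac1M\sum_is^k(i)A_i,\qquad\bar Q_k=\frac{\langle a^k,x_{\rm sig}\rangle}{\|a^k\|_2^2},\qquad F_k=\sum_{\sigma,\tau=\pm1}\sigma\tau\big(N(2\sigma\bar A_k-U)+\tau\bar Q_k\big)_+ .$$
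By (ii), $\|\bar Q_k\|_2\le2\sqrt{N/J}$ and $\|\bar Q_k\|_1\le2\sqrt N$. Hence $|\bar Q_k|\le N/4$ on every box, and a perturbation changes $\bar Q_k$ by at most $1/2$. There are three cases.

- On a box built from $s^l$ with $l\ne k$, we have $2|\bar A_k|-U\le-\frac12+3\epsilon\le-\frac14$. So $F_k=0$.
- On a core box $(k,\eta,y)$, exactly the two neurons with $\sigma=\eta$ are active. So $yF_k=2\eta y\bar Q_k\ge1$.
- On a wall box built from $s^k$, we have $|F_k|\le4|\bar Q_k|\le6$.

Thus $f=7h+\sum_kF_k$ has $L_\epsilon(f)=0$, and its width is $4G+4n_0\le n$.

Both $\|\bar A_k\|_2$ and $\|U\|_2$ are at most $1/\sqrt J$, so each neuron of $F_k$ costs at most $4N/\sqrt J$. Since $\sqrt J\ge8\kappa n_0$, we obtain $\|f\|\le(672G+2N)/\kappa\le5NG/\kappa$. Hence $\beta\|f\|<1/(8K)$. ∎

### A.7 Proof of Lemma 9

**The sets.** Choose the $\Gamma_j$ independently and uniformly, and put $q_0=M/(4r^2N^4)$. The hypotheses of Lemma 8 give $q_0\ge2$.

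A given $\Gamma_j$ meets a fixed $q$-element set at least twice with probability at most $N^2q^2/(2M^2)$. For $1\le q\le q_0$, the probability that some $q$-element set is met at least twice by $2q$ of the $\Gamma_j$ is therefore at most
$$\binom Mq\binom J{2q}\Big(\frac{N^2q^2}{2M^2}\Big)^{2q}\le\Big(\frac{e^3r^2N^4q}{16M}\Big)^q\le3^{-q}.$$
These bounds sum to less than $1$. Fix a choice for which none of these events occurs.

In every nonempty $I'$ of size at most $q_0$, some element lies in fewer than $2N$ of the sets that meet $I'$ at least twice. This follows by counting incidences. Starting from $I$, repeatedly remove such an element from the current set.

From each $\Gamma_j$ that meets $I$, delete the element of $\Gamma_j\cap I$ that was removed last. If $i\in I$ remains in $\Gamma_j'$, then $\Gamma_j$ met the current set at least twice when $i$ was removed. This proves (i).

The case $q=2$ also shows that the number $c_{ii'}$ of sets containing two given elements is at most $3$.

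**The vectors.** Choose the $s^k$ independently and uniformly. The variable
$$N\|a^k\|_2^2=J+\frac2N\sum_{i<i'}c_{ii'}s^k(i)s^k(i')$$
has mean $J$ and variance at most $\frac{12}{N^2}J\binom N2\le6J$. By Chebyshev's inequality, it is below $J/4$ with probability at most $11/J$. Similarly, $|\langle s^k,s^l\rangle|>M/4$ with probability at most $16/M$. So (ii) fails with probability at most
$$11n_0/J+8n_0^2/M<1/2 .$$

For (iii), let $\xi_k$ be independent uniform signs. Symmetrization and the contraction principle for $1$-Lipschitz functions vanishing at zero [8, Lemma 6.3 and Theorem 4.12] each cost a factor $2$. Applied to $\psi-\psi(0)$, they bound the expected supremum of the left side of (iii) by
$$\frac4{n_0}\,\mathbb E\sup_{|b|\le1,\ \|v\|_1\le1}\Big|\sum_k\xi_k(b+v^\top s^k)\Big|\le\frac{4\big(1+\sqrt{2\log(2M)}\big)}{\sqrt{n_0}}\le\frac4{3N\kappa}.$$
The first inequality uses the fact that the expected maximum of $2M$ sums of $n_0$ independent signs is at most $\sqrt{2n_0\log(2M)}$ [5, Section 2.5].

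By Markov's inequality, (iii) fails with probability at most $1/3$. Some choice of the vectors therefore satisfies both (ii) and (iii). ∎
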